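\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\encode}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\T}{\intercal}
\newcommand{\rb}{\bar{\rho}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tB}{\mathrm{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Learning discrete Bayesian networks: a short proof by an exchange argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Barik and Honorio that group $\ell_{12}$-regularized regression recovers the skeleton of a discrete Bayesian network. We replace their primal-dual witness construction by an exchange argument: moving the weight of a non-neighbor onto the neighbors saves more in penalty than it costs in loss. The proof needs no subgradients, no inverse of a sample matrix and no sample version of mutual incoherence. It also lowers the dependence of the sample size on the degree from cubic to quadratic. Read literally, the original statement is false. We make three corrections, the main one being to use the regularization condition that the original proof uses, and we give a counterexample for each.
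\end{abstract}

\section{Introduction}

\paragraph{Motivation.} Bayesian networks describe the dependencies among many random variables by a directed acyclic graph (DAG).

\begin{definition}[Bayesian Network]
Random variables $X_1,\dots,X_n$ form a Bayesian network on a DAG $G$ if their joint law is $\prod_{r=1}^n \prob(X_r \mid X_{\pi_r})$, where $\pi_r$ is the set of parents of $r$ in $G$.
\end{definition}

For categorical variables, Barik and Honorio~\cite{BH} proposed to find the edges of $G$ by regressing each encoded variable on all the others with a group penalty. Their Theorem~1 gives conditions under which a number of samples logarithmic in $n$ suffices. Its proof takes seven lemmas and seven appendices. The longest part shows that a mutual incoherence condition passes from the population to the sample, and the rest builds a dual certificate. We show that neither step is needed.

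\paragraph{Related work.} Earlier proofs of support recovery fall into two groups. The first uses optimality conditions, usually through the primal-dual witness method of Wainwright~\cite{W}. Obozinski et al.~\cite{OWJ} apply it to multivariate regression. Ravikumar et al.~\cite{RWL} combine it with a transfer of incoherence to the sample, at a cost cubic in the degree. This is the route of~\cite{BH}, and of Meng et al.~\cite{MOK} for the lasso on Ising models. Ravikumar et al.~\cite{RWRY} and Lin et al.~\cite{LDS} avoid the transfer for other estimators. They analyze the witness with the population Hessian and an entrywise bound on the sampling error, and obtain a quadratic cost. We borrow their use of entrywise bounds.

The second group compares objective values, and is closest to our proof. For noiseless basis pursuit, Tropp~\cite{Tr} rewrites a competing representation in terms of the true support and observes that its $\ell_1$-norm drops. Fan and Lv~\cite{FL} prove local optimality by comparing a point with its coordinate projection onto the support. Our exchange is Tropp's substitution, applied locally as in~\cite{FL}, but with the \emph{population} regression coefficients. Splitting a covariate into its population regression on the support and a remainder is familiar from Gaussian designs~\cite{MB,W}. There the remainder is independent of the support variables, while we use only that it is uncorrelated with them. From~\cite{BH} we keep the restricted problem and the idea of controlling the noise by the mean absolute residual.

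\paragraph{The statement needs correcting.} With vanishing regularization, the group lasso converges to the best linear predictor~\cite{Bach}. In a Bayesian network this predictor can involve the other parents of a child, which need not be neighbors. The condition printed in~\cite{BH} lets the regularization vanish, and the printed theorem fails on that paper's own four-node example (Section~\ref{sec:example}). The proof in~\cite{BH} works with a condition that has a non-vanishing term, and we prove the theorem under that condition. Two smaller corrections concern the constants in the sample size and in the failure probability.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the corrected theorem from two short deterministic lemmas and a union bound. Appendix~\ref{app:main} contains the whole proof.
\item The proof gives a smaller sample size and a weaker minimum weight condition than~\cite{BH}, with explicit constants.
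\item We show by counterexamples that none of the three corrections can be omitted.
\end{enumerate}

\section{Preliminaries}

The variable $X_r$ takes $\rho_r+1\ge2$ values and is encoded as a vector $\encode(X_r)\in\{-1,0,1\}^{\rho_r}$. We put $\rb=\max_r\rho_r$ and $p=\sum_r\rho_r$. The \emph{neighbors} of $r$ are its parents and children, and $T_r$ is the set of the remaining nodes other than $r$.

When $r$ is fixed, we write $y=\encode(X_r)$ and stack the blocks $x_i=\encode(X_i)$, $i\ne r$, into a vector $x$. The coordinates of $x$ that belong to neighbors form the set $S=S_r$, and $s=\max_r|S_r|$. We assume that $G$ has an edge, so that $s\ge1$ and $p\ge2$. We observe $N$ independent samples of the network, and $\Eh$ denotes the average over them.

\paragraph{Matrix norms.} We write $\|A\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $|A|_{\max}$ for the largest absolute entry and $|A|_1$ for the sum of the absolute entries. If the rows of $W$ are indexed like $x$, then $W_i$ is the block of node $i$, $W_S$ consists of the rows in $S$, and $\|W\|_{\tB,1,2}=\sum_{i\ne r}\|W_i\|_F$.

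\paragraph{Tail bounds.} We use two scalar inequalities~\cite{H}. Let $t>0$. Then
\begin{align}
\prob\big(|\Eh\xi-\E\xi|\ge t\big)&\le 2\exp(-2Nt^2/b^2) &&\text{if $\xi$ lies in an interval of length $b$,}\label{eq:hoeffding}\\
\prob\big(\Eh\xi\ge 3t/2\big)&\le \exp\big(-Nt/(10b)\big) &&\text{if $0\le\xi\le b$ and $\E\xi\le t$.}\label{eq:chernoff}
\end{align}
The first is Hoeffding's inequality. The second is the Chernoff bound, obtained from $\E(3/2)^{\xi/b}\le \exp(t/(2b))$ and Markov's inequality.

\section{Problem Description}

The skeleton of $G$ is the undirected graph that joins each node to its neighbors. The task is to find it from the samples, with no parametric assumption on the conditional distributions. It suffices to find the neighbors of every node.

\section{Modeling}

We recall the two models of~\cite{BH} for a fixed node $r$.

\subsection{Substitute Model}

Let $\calV$ be the space of matrices $W\in\real^{(p-\rho_r)\times\rho_r}$ with $W_j=0$ for all $j\in T_r$. Let $W^*$ minimize $\E\|y-W^\T x\|_2^2$ over $\calV$, and let $e=y-W^{*\T}x$. Then $\E[x_Se^\T]=0$, but $e$ may be correlated with the non-neighbors. The constants $\sigma>0$ and $\mu$ satisfy
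\[
|e_l|\le2\sigma,\qquad \E|e_l|\le\mu
\]
for every node $r$ and every coordinate $l$.

\subsection{Regularized Model}

Given $\lambda>0$, the estimate $\hat W$ is a solution of
\begin{equation}\label{eq:program}
\min_W f(W),\qquad f(W)=\tfrac12\Eh\|y-W^\T x\|_2^2+\lambda\|W\|_{\tB,1,2}.
\end{equation}
The estimated skeleton joins $r$ to each $i$ with $\hat W_i\ne0$. Since $f$ is continuous and coercive, it attains its minimum on every subspace.

\section{Main Result}

\subsection{Technical Assumptions}

Let $H=\E[xx^\T]$ and $\hat H=\Eh[xx^\T]$. The assumptions are those of~\cite{BH}.

\begin{assumption}[Positive Definiteness]\label{as:pd}
There is $C>0$ such that $H_{SS}\succeq CI$ at every node.
\end{assumption}

\begin{assumption}[Mutual Incoherence]\label{as:mi}
There is $\alpha\in(0,1]$ such that the matrix $Q_j=\E[x_jx_S^\T]H_{SS}^{-1}$ satisfies $|Q_j|_1\le1-\alpha$ for every node $r$ and every $j\in T_r$.
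\end{assumption}

Both are vacuous at an isolated node. The entries of $H$ lie in $[-1,1]$, so $C\le1$.

\subsection{Statement of Main Theorem}

Put $M_r=|T_r|\rb\rho_r$. If $T_r$ is empty, the logarithm below would be undefined, and we put $M_r=2$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:pd} and~\ref{as:mi} hold. Suppose that
\begin{align}
\lambda&>\frac4\alpha\sqrt{\rb\rho_r}\,\bigg(\sqrt{\frac{2\sigma^2\log M_r}{N}}+\mu\bigg)\quad\text{for every $r$,}\label{eq:lambda}\\
N&\ge\frac{10^4}{\alpha^2C^2}\,\rb\,s^2\log p.\label{eq:N}
\end{align}
Put $K=\alpha^2C^2/(2500\rb^3)$ and $\lambda_0=\min(\lambda,\rb/s)$. With probability at least $1-\exp(-KN\lambda_0^2)$, the following hold for all $r$ at once.
\begin{enumerate}
\item Problem~\eqref{eq:program} has exactly one solution $\hat W$.
\item $\hat W_j=0$ for all $j\in T_r$.
\item The nonzero blocks of $\hat W$ are exactly those of the neighbors of $r$, provided that
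\begin{equation}\label{eq:weight}
\|W_i^*\|_F>\frac3C\sqrt{|S_r|}\,\lambda\quad\text{for every neighbor $i$ of $r$.}
\end{equation}
\item If \eqref{eq:weight} holds at every node, the estimated skeleton is the skeleton of $G$.
\end{enumerate}
Moreover, if \eqref{eq:weight} holds at every node, then $\lambda_0=\lambda$. All four statements then hold with probability at least $1-\exp(-KN\lambda^2)$, where $K$ does not depend on $N$, $n$ or the degrees.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{Comparison with the original statement.} Theorem~1 of~\cite{BH} asserts the same four statements with probability $1-\exp(-KN\lambda^2)$, for some $K$ independent of $N$, $n$ and the degrees. It assumes $N>\rb^2s^3\log p$ and
\begin{equation}\label{eq:printed}
\lambda>\frac4\alpha\sqrt{\frac{\rho_r}N}\max\Big\{(1-\alpha)\big(\sqrt{2\sigma^2\log(|S_r|\rho_r)}+\mu\big),\ \sqrt{\rb}\,\big(\sqrt{2\sigma^2\log M_r}+\mu\big)\Big\}.
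\end{equation}
Its weight condition has the factor $4(\rb+1)\big(\frac{\alpha}{4(1-\alpha)}+\sqrt{\rho_r}+1\big)\ge16$ in place of our $3$. Theorem~\ref{thm:main} thus weakens the weight condition, drops the first entry of the maximum, and replaces $\rb^2s^3$ by $\rb s^2$. The other differences are the three corrections.
\begin{itemize}
\item \emph{The term $\mu$ is not divided by $\sqrt N$.} This is what the original proof requires: Appendix~I of~\cite{BH} applies Hoeffding's inequality at the deviation $\alpha\lambda/(4\sqrt{\rb\rho_r})-\mu$. Section~6.1 of~\cite{BH} also describes the condition as having a constant term. With \eqref{eq:printed} as printed, statement~2 is false (Section~\ref{sec:example}).
\item \emph{The sample size carries a constant factor.} This agrees with the $O(\cdot)$ notation in Section~5.4 of~\cite{BH}. Without such a factor, statement~1 is false (Proposition~\ref{prop:counter}(a)).
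\item \emph{The exponent contains $\lambda_0$.} This matters only when $\lambda>\rb/s$. In that range the weight condition fails at some node, so neither theorem claims to recover the skeleton. There statement~1 is false with the original exponent (Proposition~\ref{prop:counter}(b)), while statement~2 keeps it (Proposition~\ref{prop:large}).
\end{itemize}

The printed rate $\lambda\asymp\sqrt{\log p/N}$ is valid when the residual is nearly uncorrelated with the non-neighbors. Let $\beta=\max_r|\E[xe^\T]|_{\max}$, and note that $\beta\le\mu$.

\begin{theorem}\label{thm:bias}
Theorem~\ref{thm:main} remains true, with $K$ divided by $\max(1,\sigma^2)$, if \eqref{eq:lambda} is replaced by
\[
\lambda\ge\frac{4\rb}\alpha\max\Big\{\beta,\ 16\sigma\sqrt{\frac{\log p}N}\Big\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:bias}, changes one tail bound.

\subsection{Illustrative Example}\label{sec:example}

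Take the network $1\to2\to4\leftarrow3$ of~\cite[Section~5.3]{BH}, with values and encodings $\pm1$. Let $X_1$ and $X_3$ be uniform. For $0<a\le1/4$, let
\[
\E[X_2\mid X_1]=aX_1,\qquad \E[X_4\mid X_2,X_3]=a(X_2+X_3).
\]
The moments $m_{ij}=\E[X_iX_j]$ are $m_{12}=m_{24}=m_{34}=a$, $m_{14}=a^2$ and $m_{13}=m_{23}=0$. Every $|Q_j|_1$ is at most $a/(1-a^2)$, so the assumptions hold with $\alpha=1/2$ and $C=1-a^2$. The weight of each neighbor is $a$ or $a/(1+a^2)$.

Fix $\lambda<a^2/2$ small enough for the weight condition of~\cite{BH}. For large $N$ all the printed hypotheses hold, and the asserted success probability tends to one. Suppose that a solution at node $3$ uses only node $4$, with weight $w$. Optimality in the coordinates $4$ and $2$ gives, for the sample moments,
\[
|\hat m_{34}-w|\le\lambda,\qquad|\hat m_{23}-w\hat m_{24}|\le\lambda.
\]
Hence $|\hat m_{23}-\hat m_{34}\hat m_{24}|\le2\lambda$. The left side converges to $a^2>2\lambda$, so the probability of statement~2 tends to zero. This refutes the printed theorem.

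Here $\beta=a^2$, so Theorem~\ref{thm:bias} applies with $\lambda=8a^2$ for large $N$, and its dependence on $\beta$ is right up to a constant. For $a=1/40$ this $\lambda$ also satisfies \eqref{eq:weight}, and the skeleton is recovered with probability tending to one.

\subsection{Sample And Time Complexity}

If the skeleton has maximum degree $d$, then $s\le\rb d$ and $p\le\rb n$. For fixed $\alpha$, $C$ and $\rb$, condition~\eqref{eq:N} asks for $O(d^2\log n)$ samples, compared with $O(d^3\log n)$ in~\cite{BH}. The estimator is unchanged, and so is its running time.

\section{Concluding Remarks}

Mutual incoherence says that the part of a non-neighbor explained by the neighbors can be obtained from them at a smaller penalty. Used in this way, it never has to be checked on the sample. It does not control the correlation between the unexplained part and the response, and this is why the regularization must dominate $\beta$.

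\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a node $r$, and let $\tilde W$ minimize $f$ over $\calV$. For $j\in T_r$ put
\[
u_j=x_j-Q_jx_S,\qquad\Gamma_j(W)=\Eh\big[u_j(y-W^\T x)^\T\big].
\]
By the definition of $Q_j$, we have $\E[u_jx_S^\T]=0$. By Assumption~\ref{as:mi}, each coordinate of $u_j$ is a linear combination of coordinates of $x$ whose absolute coefficients sum to at most $2$.

\begin{lemma}[Exchange]\label{lem:exchange}
If $\|\Gamma_j(\tilde W)\|_F<\alpha\lambda$ for all $j\in T_r$, then every solution of \eqref{eq:program} lies in $\calV$.
\end{lemma}

\begin{proof}
Given $W$, define $W'\in\calV$ by $W'_S=W_S+\sum_jQ_j^\T W_j$, where all sums run over $T_r$. The triangle inequality over the entries of $Q_j$ gives $\|Q_j^\T W_j\|_{\tB,1,2}\le|Q_j|_1\|W_j\|_F$. Therefore
\[
\|W'\|_{\tB,1,2}\le\|W\|_{\tB,1,2}-\alpha\sum_j\|W_j\|_F,
\qquad
W^\T x=W'^{\T}x+\sum_jW_j^\T u_j.
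\]
Expanding the loss and dropping the square of the last sum, we get
\begin{equation}\label{eq:exchange}
f(W)\ge f(W')+\sum_j\big(\alpha\lambda-\|\Gamma_j(W')\|_F\big)\|W_j\|_F.
\end{equation}
Suppose that some $W\notin\calV$ has $f(W)\le f(\tilde W)$. By convexity, so does every point of the segment $(\tilde W,W]$, and we may take $W$ as close to $\tilde W$ as we wish. Then $W'$ is close to $\tilde W'=\tilde W$, so all the parentheses in \eqref{eq:exchange} are positive. Thus $f(W)>f(W')\ge f(\tilde W)$, a contradiction.
\end{proof}

Now put
\[
\tau=\frac{\alpha\lambda}{4\sqrt{\rb\rho_r}},\qquad\varepsilon=\frac{\alpha C}{25\sqrt{\rb}\,s}.
\]

\begin{lemma}\label{lem:det}
Suppose that $|\hat H-H|_{\max}\le\varepsilon$ and $|\Eh[xe^\T]|_{\max}\le3\tau/2$. Then $\tilde W$ is the only solution of \eqref{eq:program}, and $\|\tilde W-W^*\|_F\le3\lambda\sqrt{|S|}/C$.
\end{lemma}

\begin{proof}
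The eigenvalues of $\hat H_{SS}$ are at least $C-s\varepsilon\ge24C/25$. So $f$ is strictly convex on $\calV$, and $\tilde W$ is its only minimizer there. Let $\Delta=\tilde W_S-W^*_S$. Expanding $f(\tilde W)\le f(W^*)$ gives the usual basic inequality
\[
\frac{12C}{25}\|\Delta\|_F^2\le\big\langle\Eh[x_Se^\T],\Delta\big\rangle+\lambda\|\Delta\|_{\tB,1,2}
\le\Big(\frac38+1\Big)\lambda\sqrt{|S|}\,\|\Delta\|_F.
\]
Hence $\|\Delta\|_F\le3\lambda\sqrt{|S|}/C$. Next,
\[
\Gamma_j(\tilde W)=\Eh[u_je^\T]-\Eh[u_jx_S^\T]\,\Delta.
\]
The two properties of $u_j$ noted above give $|\Eh[u_je^\T]|_{\max}\le3\tau$ and $|\Eh[u_jx_S^\T]|_{\max}\le2\varepsilon$. Thus
\[
\|\Gamma_j(\tilde W)\|_F\le3\tau\sqrt{\rb\rho_r}+2\varepsilon\sqrt{\rb s}\cdot\frac{3\lambda\sqrt s}C
=\Big(\frac34+\frac6{25}\Big)\alpha\lambda<\alpha\lambda,
\]
and Lemma~\ref{lem:exchange} applies.
\end{proof}

If the hypotheses of Lemma~\ref{lem:det} hold at every node, all four statements follow. Indeed, $\hat W=\tilde W\in\calV$, and under \eqref{eq:weight} the error is too small to cancel the block of any neighbor. It remains to bound the probability.

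\paragraph{The size of $W^*$.} The $l$-th column $w$ of $W^*$ satisfies $C\|w\|_2^2\le\E(w^\T x)^2\le\E y_l^2\le1$. Hence $|e_l|\le1+\sqrt{s/C}\le2s/C$. Lowering $\sigma$ preserves \eqref{eq:lambda}, so we may assume that $\sigma\le s/C$.

A node with $|S_r|=s$ has at least $s/\rb$ neighbors. If it satisfies \eqref{eq:weight}, then
\[
\frac s\rb\cdot\frac{9s\lambda^2}{C^2}\le\|W^*\|_F^2\le\frac\rb C.
\]
So $\lambda\le\rb/s$, which is the final claim $\lambda_0=\lambda$ of the theorem.

\paragraph{Controlling the Hessian.} The matrices $\hat H-H$ of all the nodes are submatrices of one $p\times p$ matrix. We have $\varepsilon^2/4=K(\rb/s)^2$, and $N\varepsilon^2/4\ge4\log p$ by \eqref{eq:N}. By \eqref{eq:hoeffding}, the first hypothesis of Lemma~\ref{lem:det} fails at some node with probability at most
\[
2p^2\exp(-N\varepsilon^2/2)\le\tfrac12\exp(-KN\lambda_0^2).
\]

\paragraph{Controlling the residual.} We have $|\Eh[xe^\T]|_{\max}\le\max_l\Eh|e_l|$ and $\E|e_l|\le\mu\le\tau$. By \eqref{eq:chernoff}, each $\Eh|e_l|$ exceeds $3\tau/2$ with probability at most $\exp(-N\tau/(20\sigma))$. We claim that
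\begin{equation}\label{eq:two}
\frac{N\tau}{40\sigma}\ge KN\lambda_0^2
\qquad\text{and}\qquad
\frac{N\tau}{40\sigma}\ge2\log p.
\end{equation}
The first bound follows from $\tau/\sigma\ge\alpha C\lambda/(4\rb s)$. For the second, let $M_r\ge2$.\footnote{If $M_r=1$, then $\rb=1$ and $\tau$ is the same at all nodes, so any node $r'$ with $M_{r'}\ge2$ gives the bound. If there is no such node, every $r$ has exactly one non-neighbor $r'$, and the two have the same neighbors. Then $W_S^{*\T}$ at node $r$ equals $Q_r$ at node $r'$, so $|W^*|_1\le1-\alpha$ and $\alpha y^2\le|e|\le2$. Hence $\tau\ge\mu\ge\alpha C$, we may take $\sigma\le1$, and the bound follows from \eqref{eq:N}.} Counting coordinates gives $p\le3sM_r\le M_r^{3s}$. So \eqref{eq:lambda} and \eqref{eq:N} yield
\[
\frac{N\tau}\sigma\ge\sqrt{2N\log M_r}\ge\sqrt{\frac{2N\log p}{3s}}\ge80\log p.
\]
There are $p$ pairs $(r,l)$. By \eqref{eq:two}, the second hypothesis of Lemma~\ref{lem:det} fails at some node with probability at most $p\cdot p^{-2}\exp(-KN\lambda_0^2)\le\frac12\exp(-KN\lambda_0^2)$. Adding the two failure probabilities proves the theorem. \qed

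\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Only the control of the residual changes. Over all nodes, the matrices $xe^\T$ have at most $p^2$ entries. Each lies in $[-2\sigma,2\sigma]$ and has a mean of absolute value at most $\beta\le\tau$. By \eqref{eq:hoeffding}, its sample mean exceeds $3\tau/2$ in absolute value with probability at most $2\exp(-N\tau^2/(32\sigma^2))$. The quantity $N\tau^2/(64\sigma^2)$ is at least $4\log p$ and at least $KN\lambda^2/\sigma^2$. The total probability is therefore at most $\frac12\exp(-KN\lambda^2/\sigma^2)$. \qed

\section{On the Sample Size and the Exponent}

This appendix completes the comparison with the original statement. It is not used in the proofs above.

\begin{proposition}\label{prop:counter}
Consider binary networks that satisfy both assumptions and \eqref{eq:lambda}, with $\alpha=1$, $C=0.001$, $\sigma=1$, $\mu=0.045$ and $\lambda=1/2$.
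\begin{enumerate}
\item[(a)] There is a sequence of such networks, with $N>\rb^2s^3\log p$ and $N\to\infty$, along which the probability of statement~1 tends to zero.
\item[(b)] For every $K'>0$ there is such a network on which, for all large $N$, statement~1 fails with probability greater than $\exp(-K'N\lambda^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $m\ge2$ be a power of two and let $q=0.999$. Fix an $m\times m$ Hadamard matrix whose first row is the all-ones vector $\one$. Define signs $(X_0,\dots,X_m)$ as follows. With probability $q$, they all equal one uniform sign. Otherwise $X_0$ is a uniform sign and $(X_1,\dots,X_m)$ is a uniform row of the matrix times another uniform sign, all three choices being independent. This vector is centered and has second moment matrix $q\one\one^\T+(1-q)I$. Like any distribution, its law factorizes over a complete DAG.

The network consists of $k\ge2$ independent copies of this vector. Every $Q_j$ is zero, and Assumption~\ref{as:pd} holds with $C=1-q$. Each neighbor has weight $q/(qm+1-q)<1/m$, so $|e|\le2$. Also $\E e^2\le\E(X_0-X_1)^2=0.002<\mu^2$. Condition~\eqref{eq:lambda} holds whenever $N\ge400\log n$.

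We use the optimality condition for the lasso. A vector $w$ solves \eqref{eq:program} exactly when every $\Eh[x_i(y-w^\T x)]$ lies in $[-\lambda,\lambda]$, and equals $\lambda\operatorname{sign}(w_i)$ if $w_i\ne0$.

(a) Take $m=2$, $n=3k$ and $N=\lceil400\log n\rceil$. The three variables of a given copy agree in every sample with probability at least $q^N\ge qn^{-0.41}$. As $k\to\infty$, this happens in some copy with probability tending to one. At the node $X_0$ of that copy, putting weight $1/2$ on $X_1$ alone is optimal, and so is putting it on $X_2$ alone.

(b) Take $k=2$ and a row $h\ne\one$, so that $h^\T\one=0$. Put $z=1-(1-q)/m$. With probability $z^N$, no sample of the first copy has $(X_1,\dots,X_m)=\pm h$. Condition on this event, under which the samples remain i.i.d. At the node $X_0$ of the first copy, as $N\to\infty$,
\[
\hat H_{SS}\to\frac{q\one\one^\T+(1-q)(I-hh^\T/m)}z,\qquad\Eh[x_Sy]\to\frac qz\one
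\]
in probability. The function $\frac12\Eh(y-w^\T x_S)^2+\lambda\one^\T w$ is constant in the direction $h$. Its minimizer $\hat w$ on $h^\perp$ converges to $\frac{q-z/2}{qm+1-q}\one$, which has positive entries. The correlations of the resulting residual with the second copy tend to zero. So, with conditional probability tending to one, $\hat w+th$ is optimal for all small $t$. Statement~1 thus fails with probability at least $(1-o(1))z^N$. Choose $m$ so large that $-\log z<K'\lambda^2$.
\end{proof}

Only uniqueness is affected by part (b). With the cubic sample size of~\cite{BH}, statement~2 keeps the original exponent in the remaining range of $\lambda$.

\begin{proposition}\label{prop:large}
Let both assumptions and \eqref{eq:lambda} hold, with $\lambda>\rb/s$ and $N\ge4000\alpha^{-3}\rb s^3\log p$. With probability at least $1-\exp(-KN\lambda^2)$, every solution of \eqref{eq:program} at every node lies in $\calV$.
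\end{proposition}

\begin{proof}
We have $f(W)\ge f(0)+(\lambda-\rb)\|W\|_{\tB,1,2}$, so for $\lambda>\rb$ the only solution is zero. Let $\lambda\le\rb$. We check the hypothesis of Lemma~\ref{lem:exchange} by a standard net argument. Put
\[
B=\frac{\rb^2}\lambda,\qquad\delta=\frac{\alpha\lambda}{8\rb},\qquad\theta=\frac{\alpha\lambda}{32\rb^2}.
\]
Fix $r$, $l$ and a coordinate $u$ of some $u_j$. For $\|v\|_1\le B$, let $R_v=y_l-v^\T x_S$. Then $|\theta uR_v|\le4\theta B\le1/2$. Since $\E[ux_S]=0$ and $\E[x_Se_l]=0$, the mean $\E[uR_v]$ is an entry of $\E[xe^\T]$, and so has absolute value at most $\tau$. The inequality $\exp(t-t^2)\le1+t$ for $|t|\le1/2$ gives $\E\exp(\pm\theta uR_v-\theta^2u^2R_v^2)\le\exp(\theta\tau)$. By Markov's inequality,
\begin{equation}\label{eq:net}
|\Eh[uR_v]|<2\tau+\theta\,\Eh[u^2R_v^2]
\end{equation}
fails with probability at most $2\exp(-N\theta\tau)\le2\exp(-N\alpha^2\lambda^2/(128\rb^3))$.

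Take a union bound over the at most $p^2$ choices of $(r,l,u)$ and over all $v\in(\delta/s)\mathbb Z^S$ with $\|v\|_1\le B$. There are at most $(1+2Bs/\delta)^s\le(17p^4/\alpha)^s$ such points, and
\[
\log\big(2p^2(17p^4/\alpha)^s\big)\le\frac{14s\log p}\alpha\le\frac{N\alpha^2\lambda^2}{256\rb^3}.
\]
So \eqref{eq:net} holds for all of them with probability at least $1-\exp(-KN\lambda^2)$.

Let $w$ be the $l$-th column of $\tilde W_S$. From $f(\tilde W)\le f(0)\le\rb/2$ we get $\|w\|_1\le B$ and $\Eh R_w^2\le\rb$. Round $w$ toward zero to a grid point $v$. Then $|R_v-R_w|\le\delta\le1/8$, so $\Eh[u^2R_v^2]\le8\rb$ and
\[
|\Eh[uR_w]|<2\tau+8\rb\theta+2\delta\le4\tau.
\]
The numbers $\Eh[uR_w]$ are the entries of $\Gamma_j(\tilde W)$. Hence $\|\Gamma_j(\tilde W)\|_F<4\tau\sqrt{\rb\rho_r}=\alpha\lambda$.
\end{proof}

\end{document}
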